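# Multiblock ADMM with one penalty per block row: an exact classification of unmixed constraint patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which block structures of a linear constraint guarantee convergence of the cyclic multiblock ADMM when each block row has its own constant penalty. The objective is separable, possibly nonconvex, and bounded below on the feasible set. Its nonsmooth blocks are updated first, with arbitrarily small positive definite proximal terms. Its smooth blocks have injective constraint columns and need no proximal terms. Deng, Su and Huang treated block anti-triangular constraints. We show that suitable penalties drive the KKT residual to zero on a larger class, which combines triangular rows with *staircase* rows. Staircase rows involve only smooth blocks and need no range assumption. We then prove a converse. Take any pattern of zero blocks, range assumptions and injectivity assumptions that is *unmixed*: no row carries the two kinds of assumption on two different blocks. Either a greedy test brings it into staircase–triangular form, or there is a single problem with that pattern on which the method, without proximal terms on the smooth blocks, fails for every choice of penalties.

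## 1. Introduction

This paper concerns the problem

$$\min_x\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n A_{j,i}x_i=b_j,\quad j=1,\dots,m. \tag{1}$$

The functions indexed by $N=\{1,\dots,n_0\}$ may be nonsmooth, and those indexed by $S=\{n_0+1,\dots,n\}$ are smooth. The set $N$ may be empty. We call $A_{j,i}$ *covering* if its range contains the ranges of all blocks in row $j$.

Deng, Su & Huang (2026) give each block row its own penalty. They prove convergence when the matrix is anti-triangular with covering, injective pivots. This raises the question of which structures make the method converge. The following problems lie outside their class in general.

**Example 1: Optimal control with coupling constraints.** Smooth nonconvex costs of states $x_t$ and inputs $v_t$ are minimized subject to

$$x_{t+1}=F_tx_t+G_tv_t,\qquad \sum_t C_tx_t=c,$$

where $x_0$ is given and the $G_t$ are injective. The last row may be a terminal condition or a budget.

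**Example 2: Network problems.** The objective is smooth, and each constraint links two blocks. The graph and the matrices on its edges are arbitrary, provided that each block column is injective.

**Example 3: A constrained slack variable.** The objective is smooth and the constraints are

$$A_{1,1}x_1+A_{1,2}x_2+x_3=b_1,\qquad A_{2,3}x_3=b_2.$$

We show that suitable penalties always exist in Examples 1 and 2. Example 3 looks closest to the classical theory, yet it has an instance that diverges for every pair $(\beta_1,\beta_2)$. One combinatorial test decides all three.

### 1.1. Related works

**Convergence of ADMM for nonconvex problems.** The standard analyses require a smooth last block whose range contains all the others (Li & Pong, 2015; Hong et al., 2016; Wang et al., 2019). Deng et al. (2026), the closest work, impose this condition row by row. Other methods avoid it by smoothing, damping or adapting the updates (Zhang & Luo, 2020; Kong & Monteiro, 2024; Maia et al., 2026). We keep the iteration of Deng et al. and their idea of choosing the penalties one after another. In matrix stabilization, that idea goes back to Fisher & Fuller (1958).

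**Structure and divergence.** For convex problems, convergence is known for edge consensus constraints (Wei & Ozdaglar, 2012) and for bipartite reformulations (Sun et al., 2026). Chen et al. (2016) found a linear system that defeats every common penalty, and their matrix is one ingredient of our converse. Xu & Wang (2026) found cycles with a nonsmooth identity last block. Our converse must defeat all penalty *vectors* at once, including those with unbounded ratios, while respecting every prescribed rank assumption. We know of no earlier classification of this kind. The first step of our test is the colour-change rule for the rank of pattern matrices (Jia et al., 2021).

### 1.2. Contributions

- We introduce staircase–triangular constraints and prove that, under Assumption 1, suitable penalties make the KKT residual square summable (Theorem 1). The staircase rows may be redundant, and the smooth blocks may be updated in any fixed order.
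- The iterates converge under bounded level sets and the Kurdyka–Łojasiewicz (KL) property. They converge linearly if $F$ is strongly convex on the feasible set (Theorems 2 and 3).
- Our main result is that, among unmixed patterns, this structure is necessary as well as sufficient (Theorem 4). Unmixed patterns include all those with only range assumptions, all those with only injectivity assumptions, and all those with one distinguished block per row.

### 1.3. Notation

We write $A_i$ for the $i$-th block column of $A$, and $A_N,A_S$ for the corresponding groups of columns. We put $z=x_N$, $y=x_S$, $g(y)=\sum_{i\in S}f_i(x_i)$ and $\Delta x^k=x^k-x^{k-1}$. The function $\Psi$ equals $F$ on $\{Ax=b\}$ and $+\infty$ elsewhere. With $\partial$ the limiting subdifferential, the KKT residual is

$$\operatorname{Res}_k=\operatorname{dist}\big(0,\partial F(x^k)+A^T\lambda^k\big)+\|Ax^k-b\|.$$

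### 1.4. Organization

Section 2 gives the algorithm and its convergence. Section 3 gives the classification, and Section 4 concludes. The proofs are in Appendix A.

## 2. A proximal ADMM for problems with staircase–triangular constraints

For penalties $\beta_j>0$, the augmented Lagrangian is

$$\mathcal L(x,\lambda)=F(x)+\sum_{j=1}^m\Big(\langle\lambda_j,(Ax-b)_j\rangle+\frac{\beta_j}2\|(Ax-b)_j\|^2\Big).$$

**Algorithm 1.** Given $x^0\in\operatorname{dom}F$ and $\lambda^0$, repeat for $k=0,1,\dots$:

1. For $i=1,\dots,n$, choose $x_i^{k+1}\in\arg\min_{x_i}\ \mathcal L(x^{k+1}_{<i},x_i,x^k_{>i},\lambda^k)+\frac12\|x_i-x_i^k\|_{Q_i}^2$.
2. For $j=1,\dots,m$, set $\lambda_j^{k+1}=\lambda_j^k+\beta_j(Ax^{k+1}-b)_j$.

### 2.1. Convergence analysis under nonconvex setting

**Assumption 1.**

**A(1)** For $i\in N$, the function $f_i$ is proper, lower semicontinuous and bounded below, and $Q_i\succ0$. For $i\in S$, the gradient $\nabla f_i$ is $L$-Lipschitz, $Q_i\succeq0$, and $A_i$ is injective. The function $\Psi$ is proper and bounded below.

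**A(2)** The block rows can be numbered so that, for some $m_0\in\{0,\dots,m\}$, the following hold.

- *(Staircase rows.)* If $j\le m_0$, then $A_{j,i}=0$ for $i\in N$. Moreover, there are at most two indices $i$ such that $A_{j,i}\ne0$ and none of $A_{1,i},\dots,A_{j-1,i}$ is injective.
- *(Triangular rows.)* If $j>m_0$, there is $i\in S$ such that $A_{j,i}$ is covering and $A_{1,i},\dots,A_{j-1,i}$ are zero.

After reversing the rows, the constraints of Deng et al. (2026) satisfy A(2) with $m_0=0$. Examples 1 and 2 satisfy it with $m_0=m$.

In this section we replace the target space of each block row by the range of that row. This discards only constant components of the multipliers, and it makes covering blocks surjective.

We first study one Gauss–Seidel sweep. Let $B=[B_1,\dots,B_n]$ have injective blocks, and put $V=\operatorname{range}B$. Let $M$ be the block lower triangular part of $B^TB$, including the diagonal, and let $P_i$ be the orthogonal projector onto $\operatorname{range}B_i$. Define

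$$T=(I-P_n)\cdots(I-P_1),\qquad E=I-T,\qquad J=\begin{bmatrix}T&T-I\\T&T\end{bmatrix}\ \text{on }V\times V,$$

and let $\Pi=\{\mu\in\mathbb C:\operatorname{Re}\mu>\frac34+(\operatorname{Im}\mu)^2\}$.

**Lemma 1.** *We have $M+M^T\succ0$ and $E=BM^{-1}B^T$. The map $E$ vanishes on $V^\perp$ and is invertible on $V$, where its eigenvalues are the reciprocals of the roots of $\det(M-\mu B^TB)$. The spectral radius of $J$ is less than $1$ if all these roots lie in $\Pi$. It exceeds $1$ if some root lies outside $\overline\Pi$.*

We call $B$ *stable* if all the roots lie in $\Pi$. Stability depends only on the subspaces $\operatorname{range}B_i$, so we also use the term when the blocks are not injective. The next lemma is the reason why staircase rows work.

**Lemma 2** (Adding a heavy row). *Consider the blocks $\begin{bmatrix}\sqrt t\,A_i^h\\A_i^l\end{bmatrix}$, where at most two of the $A^h_i$ are nonzero. If the restrictions of the $A_i^l$ to $\ker A_i^h$ form a stable system, then the stacked system is stable for all large $t$.*

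For weights $w_j>0$, write $W=\operatorname{diag}(w_1I,\dots,w_mI)$ and take $B=W^{1/2}A_S$.

**Lemma 3** (Choice of weights). *Under Assumption 1 there are $w_1,\dots,w_{m_0}>0$ with the following property. If $w_j=t^{m_0-j}$ for $j>m_0$, then $V$ is independent of $t$ and contains $\operatorname{range}(W^{1/2}A)$. As $t\to\infty$, the matrices $T$ and $J$ have limits $T_\infty$ and $J_\infty$. The spectral radius of $J_\infty$ is less than $1$, and $T_\infty W^{1/2}A_N=0$.*

We set $\beta_j=\rho w_j$. Our merit function is $\mathcal L$ plus a Lyapunov function of $J_\infty$.

**Lemma 4** (Sufficient decrease). *Suppose Assumption 1 holds, $t$ is large, and $\rho$ is large given $t$. Then all subproblems have solutions. There are constants $a,c>0$, numbers $\mathcal R^k$ and $d_k\ge\|\Delta x^k\|$, and feasible points $\bar x^k=(z^k,\bar y^k)$ such that, for $k\ge1$,*

$$\mathcal R^k+ad_k^2\le\mathcal R^{k-1},\qquad \Psi(\bar x^k)\le\mathcal R^k\le\Psi(\bar x^k)+cd_k^2, \tag{2}$$

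$$\operatorname{Res}_k+\|x^k-\bar x^k\|+\operatorname{dist}(0,\partial\Psi(\bar x^k))\le cd_k. \tag{3}$$

**Theorem 1.** *Under Assumption 1 there are penalties $\beta_1,\dots,\beta_m$, depending only on $A$, $L$ and $(Q_i)_{i\in S}$, for which every run of Algorithm 1 satisfies $\sum_{k\ge1}\operatorname{Res}_k^2<\infty$. In particular, a residual of at most $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.*

**Theorem 2** (Global convergence). *In the setting of Theorem 1, suppose that $\Psi$ has bounded level sets. Then $(x^k,\lambda^k)$ is bounded and its limit points are KKT points. If $\Psi$ also has the KL property, the sequence has finite length and converges.*

### 2.2. Convergence analysis under strongly convex setting

**Theorem 3** (Linear convergence). *In the setting of Theorem 1, suppose that $\Psi$ is strongly convex. Then $(x^k,\lambda^k)$ converges R-linearly to a KKT point, whose primal part solves (1).*

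No individual $f_i$ has to be convex here.

## 3. Classification of constraint patterns

A *pattern* fixes $m,n,n_0$ and declares each position $(j,i)$ either zero or *occupied*. Every smooth column has an occupied position. An occupied position in a smooth column may carry the mark **cov**, the mark **inj**, or both. The pattern is *unmixed* if no row has a cov mark and an inj mark at two different positions.

A *realization* is a matrix, with any positive block sizes, that satisfies three conditions:

- it vanishes at the zero positions;
- its cov blocks are covering and its inj blocks are injective;
- its smooth block columns are injective.

A pattern is *convergent* if, for every realization and all data $f_i,Q_i,b$ satisfying A(1), some penalties make $\operatorname{Res}_k\to0$ in every run. The penalties may depend on the whole problem.

**Algorithm 2** (Pattern test).

1. While some remaining row has a cov mark in a column that no other remaining row occupies, delete that row. The rows that are left form the *core*.
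2. Declare all smooth columns *open*. While some remaining row occupies no nonsmooth column and at most two open columns, delete it and close the columns in which it has an inj mark.

The pattern *passes* if no row remains.

**Theorem 4** (Classification). *For an unmixed pattern, the following are equivalent:*

*(a) the pattern is convergent;*

*(b) the pattern passes Algorithm 2;*

*(c) every realization satisfies A(2).*

*If they fail, there is one problem with this pattern, satisfying A(1) with $Q_i=0$ for $i\in S$, such that for every $\beta\in(0,\infty)^m$ some run has $\|Ax^k-b\|\not\to0$. If the core occupies no nonsmooth column, this problem can be taken to be a homogeneous linear system, and the residual is unbounded for almost every $(y^0,\lambda^0)$.*

**Corollary 1.** *An unmixed pattern in which every row occupies a nonsmooth column is convergent if and only if its core is empty, that is, its rows can be ordered so that all are triangular.*

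Thus the triangular range condition of Deng et al. is the right one when nonsmooth blocks enter every row. Otherwise staircase rows are the only further possibility. Table 1 lists some consequences for smooth problems.

*Table 1. Outcomes of the test when $N=\emptyset$.*

| Pattern | Convergent |
|---|---|
| Examples 1 and 2 | yes |
| Block Hessenberg with injective diagonal, plus arbitrary further rows | yes |
| Example 3 with $A_{2,3}$ injective | yes |
| Example 3 with $A_{2,3}$ arbitrary | no |
| Periodic block tridiagonal with invertible diagonal, $n\ge3$ | no |
| Two rows and three columns, all six blocks surjective | no |

## 4. Conclusion

A greedy test decides whether an unmixed pattern guarantees convergence of the multiblock ADMM with one constant penalty per block row. For mixed patterns, A(2) remains sufficient, but we do not classify them. Our penalties are obtained by successive limits and may differ by many orders of magnitude. Useful bounds on their size remain open.

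## A. Appendix

### A.1. Proof of Lemma 1

We have $M+M^T=B^TB+\operatorname{diag}(B_i^TB_i)\succ0$. Given $v$, put $x=M^{-1}B^Tv$ and $v_i=v-\sum_{l\le i}B_lx_l$. The $i$-th row of $Mx=B^Tv$ says that $B_i^Tv_i=0$, so $v_i=(I-P_i)v_{i-1}$. Hence $Tv=v-Bx$, which gives $E=BM^{-1}B^T$.

Since $M^{-1}$ has positive definite symmetric part, $E$ is invertible on $V$. Also $\det(M-\mu B^TB)=\det M\,\det(I-\mu E)$.

The blocks of $J$ commute, so $\det(\sigma I-J)=\det\big((\sigma-1)^2I+(2\sigma-1)E|_V\big)$. Each root $\mu$ therefore gives two eigenvalues $\sigma\neq1$. They are determined by

$$h^2=1-\mu,\qquad h=\sigma/(\sigma-1).$$

Now $|\sigma|<1$ if and only if $\operatorname{Re}h<\frac12$. Both eigenvalues lie in the open unit disc exactly when

$$2(\operatorname{Re}h)^2=|1-\mu|+1-\operatorname{Re}\mu<\tfrac12 .$$

This is equivalent to $\mu\in\Pi$. The same computation with weak inequalities relates the closed disc to $\overline\Pi$. ∎

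### A.2. Proof of Lemma 2

A product of two orthogonal projectors has its spectrum in $[0,1]$. Hence a system with at most two nonzero blocks has real roots $\mu\ge1$ and is stable.

Put $\delta=t^{-1/2}$. In block $i$, choose a complement $X_i'$ of $\ker A_i^h$, and a complement $X_i''$ of $\ker A_i^h\cap\ker A_i^l$ in $\ker A_i^h$. Scaling the variables in $X_i'$ by $\delta$ does not change the ranges. After grouping the columns, we may therefore take

$$B=\begin{bmatrix}B'&0\\ \delta C&B''\end{bmatrix},$$

where $B'$ and $B''$ are stable and have injective blocks. We may also take $B'$ to be onto.

Let $M',E'$ and $M'',E''$ be their matrices from Lemma 1, and put $H'=(M')^{-1}$ and $H''=(M'')^{-1}$. The diagonal blocks of $M$ are $M'+O(\delta^2)$ and $M''$, and its off-diagonal blocks are $O(\delta)$. Thus

$$M^{-1}=\begin{bmatrix}H'+O(\delta^2)&O(\delta)\\O(\delta)&H''+O(\delta^2)\end{bmatrix}.$$

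Split the lower row space as $\operatorname{range}B''\oplus Y$ orthogonally, and let $C_Y$ be the $Y$-component of $C$. Then

$$E=\begin{bmatrix}E'+O(\delta^2)&O(\delta)&\delta B'H'C_Y^T+O(\delta^3)\\ O(\delta)&E''+O(\delta^2)&O(\delta^2)\\ \delta C_YH'B'^T+O(\delta^3)&O(\delta^2)&\delta^2C_YH'C_Y^T+O(\delta^4)\end{bmatrix}.$$

Suppose that, along a sequence $\delta\to0$, the matrix $E$ has an eigenvalue $\varepsilon\ne0$ with $1/\varepsilon\notin\Pi$. Since $\Pi$ is open and $B',B''$ are stable, $\varepsilon\to0$. Eliminating the first two components of the eigenvector leaves a nonzero vector $v$ with

$$\varepsilon v=\delta^2\big(C_Y\Gamma C_Y^T+O(|\varepsilon|+\delta^2)\big)v,\qquad \Gamma=H'-H'B'^T(E')^{-1}B'H'. \tag{4}$$

In particular, $\varepsilon=O(\delta^2)$.

The matrix $\Gamma$ is symmetric. Indeed, $x=\Gamma c$ satisfies $B'x=0$ and $M'x-c\in\operatorname{range}B'^T$. Number the two blocks of $B'$ as $1,2$, and put $\tilde x=\Gamma\tilde c$. Then

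$$\langle\tilde c,\Gamma c\rangle=x^TM'\tilde x=\langle B_1'x_1,B_1'\tilde x_1\rangle+\langle B_2'x_2,B'\tilde x\rangle=\langle B_1'x_1,B_1'\tilde x_1\rangle.$$

Taking the inner product of (4) with $v$ now gives $\operatorname{Im}\varepsilon=O(\delta^4)$.

Finally,

$$B=\operatorname{diag}(I,\delta I)\begin{bmatrix}B'&0\\C&B''\end{bmatrix}\operatorname{diag}(I,\delta^{-1}I),$$

so the least nonzero singular value of $B$ is at least a constant times $\delta$. The symmetric part of $M^{-1}$ is uniformly positive definite, and the full eigenvector lies in the complexification of $V$. Hence $\operatorname{Re}\varepsilon\ge c\delta^2$ for some $c>0$.

It follows that $\operatorname{Re}(1/\varepsilon)\to\infty$ and $\operatorname{Im}(1/\varepsilon)=O(1)$. Thus $1/\varepsilon\in\Pi$ for small $\delta$, a contradiction. ∎

### A.3. Proof of Lemma 3

For $i\in S$, let $K_i^j=\bigcap_{l\le j}\ker A_{l,i}$, with $K_i^0$ the whole space. Consider the rows $j,\dots,m_0$, with block $i$ restricted to $K_i^{j-1}$. By A(2), at most two restricted blocks of row $j$ are nonzero. Starting from the empty system, Lemma 2 provides $w_{m_0},w_{m_0-1},\dots,w_1$ in turn so that each of these systems is stable. In particular, the weighted staircase part $B^c$ is stable. Let $T^c$ be its sweep matrix.

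Backward induction over the triangular rows shows that $V$ contains the whole space of each such row. Hence $V$ is the product of $\operatorname{range}B^c$ and those spaces. This product is independent of $t$ and contains $\operatorname{range}(W^{1/2}A_N)$.

Choose a basis adapted to the flag $K_i^0\supseteq K_i^{m_0}\supseteq\dots\supseteq K_i^m=0$. Divide the images under $B_i$ of the basis vectors in $K_i^{j-1}\setminus K_i^j$, $j>m_0$, by $\sqrt{w_j}$. As $t\to\infty$, the images converge to a basis of

$$\operatorname{range}B_i^c\times\prod_{j>m_0}A_{j,i}K_i^{j-1}.$$

So $P_i$ converges to a block diagonal projector. For each $j>m_0$, A(2) supplies an $i$ for which the $j$-th diagonal block is the identity. Therefore $T_\infty=T^c\oplus0$, and the remaining claims follow from Lemma 1. ∎

### A.4. Proofs of Lemma 4 and Theorem 1

Put $r^k=W^{1/2}(Ax^k-b)\in V$, and let $u^k$ be the projection of $\rho^{-1}W^{-1/2}\lambda^k$ onto $V$. The component orthogonal to $V$ is constant and has no effect on the iteration. We have

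$$\mathcal L=F+\rho\langle u,r\rangle+\tfrac\rho2\|r\|^2,\qquad u^{k+1}=u^k+r^{k+1}.$$

On $V$, define $G=M^{-T}B^TE^{-T}$, so that $BG=I$ and $EG^T=BM^{-1}$. Set

$$s^k=u^k+\rho^{-1}G^T\nabla g(y^k),\qquad \xi^k=(r^k,s^k),\qquad \bar y^k=y^k-Gr^k.$$

Then $\bar x^k=(z^k,\bar y^k)$ is feasible.

**The recursion for $\xi^k$.** Write $\zeta=W^{1/2}A_N\Delta z^{k+1}$ and $D^2=\sum_{i\in S}\|B_i\Delta x_i^{k+1}\|^2$. The optimality conditions of the smooth blocks are

$$M\Delta y^{k+1}=-B^T(u^k+r^k+\zeta)-\rho^{-1}\big(\nabla g(y^{k+1})+Q_S\Delta y^{k+1}\big),$$

where $Q_S=\operatorname{diag}(Q_i)_{i\in S}$. Let $O_t$ denote a bound whose constant may depend on $t$ but not on $\rho$. Injectivity of the $B_i$ gives $\|\Delta y^{k+1}\|=O_t(D)$. Multiplying by $BM^{-1}$ yields

$$B\Delta y^{k+1}=-E(s^k+r^k+\zeta)+O_t(D/\rho). \tag{5}$$

Since $r^{k+1}=r^k+\zeta+B\Delta y^{k+1}$ and $s^{k+1}=s^k+r^{k+1}+O_t(D/\rho)$, we obtain

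$$\xi^{k+1}=J\xi^k+(T\zeta,T\zeta)+O_t(D/\rho). \tag{6}$$

Take $t$ so large that $\vartheta=\|T-T_\infty\|\le\frac12$. Lemma 3 gives $\|T\zeta\|\le\vartheta\|\zeta\|$, and hence $\|\zeta\|\le2\|E\zeta\|$. By (5),

$$\|\zeta\|\le2\sqrt nD+6\|\xi^k\|+O_t(D/\rho).$$

Substituting this into (6) gives

$$\|\xi^{k+1}-J_\infty\xi^k\|\le(c_0\vartheta+c_t/\rho)(D+\|\xi^k\|), \tag{7}$$

where $c_0$ depends only on $n$.

**The merit function.** Define $\Phi(\xi)=20\sum_{l\ge0}\|J_\infty^l\xi\|^2$, which is independent of $t$ and $\rho$. Since $\|J_\infty\|\le3$,

$$\Phi(J_\infty\xi)+2\|J_\infty\xi\|^2\le\Phi(\xi)-2\|\xi\|^2.$$

Choose $t$, and then $\rho$, so that the factor in (7) is small enough to give

$$\Phi(\xi^{k+1})+2\|\xi^{k+1}\|^2\le\Phi(\xi^k)+D^2/8. \tag{8}$$

Increase $\rho$ so that also $\rho B_i^TB_i\succeq2LI$ for $i\in S$ and $\rho\ge L\|G\|^2$.

The smooth subproblems are now strongly convex, and together they decrease $\mathcal L$ by at least $\rho D^2/4$. Each nonsmooth subproblem is lower semicontinuous and coercive, and it decreases $\mathcal L$ by at least $\frac12\|\Delta x_i^{k+1}\|_{Q_i}^2$. The multiplier step increases $\mathcal L$ by $\rho\|r^{k+1}\|^2$. Together with (8), this proves the first inequality in (2) for

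$$\mathcal R^k=\mathcal L(x^k,\lambda^k)+\rho\Phi(\xi^k),\qquad d_k^2=\|\Delta x^k\|^2+\|\xi^k\|^2.$$

Smoothness of $g$ gives

$$\big|\mathcal L(x^k,\lambda^k)-F(\bar x^k)-\rho\langle s^k,r^k\rangle-\tfrac\rho2\|r^k\|^2\big|\le\tfrac L2\|Gr^k\|^2.$$

Thus $|\mathcal L(x^k,\lambda^k)-F(\bar x^k)|\le2\rho\|\xi^k\|^2$. Since $\Phi(\xi)\ge20\|\xi\|^2$, the rest of (2) follows.

The block optimality conditions provide a Fréchet subgradient of $F$ at $x^k$ within $O(\|\Delta x^k\|)$ of $-A^T\lambda^k$. Passing from $x^k$ to $\bar x^k$ changes only the smooth gradients, and by $O(\|r^k\|)$. A Fréchet subgradient of $F$ at $\bar x^k$ plus any element of $\operatorname{range}A^T$ belongs to $\partial\Psi(\bar x^k)$. This proves (3).

Finally, (2) gives $a\sum_kd_k^2\le\mathcal R^0-\inf\Psi$. With (3), this proves Theorem 1. ∎

### A.5. Proofs of Theorems 2 and 3

By (2), the sequence $\bar x^k$ is bounded and $d_k\to0$. Hence $x^k$ is bounded. The definition of $s^k$ then shows that $u^k$, and therefore $\lambda^k$, is bounded.

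Let $x^{k_l}\to x^*$. For $i\in N$, comparing $x_i^{k_l}$ with $x_i^*$ in its subproblem gives $\limsup_l f_i(x_i^{k_l})\le f_i(x_i^*)$. Thus $F(x^{k_l})\to F(x^*)$. By (3), every limit point of $(x^k,\lambda^k)$ is a KKT point. By (2), $\Psi(x^*)=\mathcal R^\infty:=\lim_k\mathcal R^k$.

We now follow the KL argument of Bolte et al. (2014). Their Lemma 6 provides one concave desingularizing function $\varphi$ near a compact set on which a KL function is constant. With (3), it gives

$$\varphi'(\Psi(\bar x^k)-\mathcal R^\infty)\,cd_k\ge1$$

whenever $k$ is large and $\Psi(\bar x^k)>\mathcal R^\infty$.

Put $e_k=\mathcal R^k-\mathcal R^\infty$. If some $e_k=0$, the sequence is eventually constant. Otherwise (2) shows that either $e_k\le2cd_k^2$ or $\Psi(\bar x^k)-\mathcal R^\infty\ge e_k/2$. In both cases, the concave function $\psi(e)=2c\varphi(e/2)+2\sqrt{2ce}$ satisfies $\psi'(e_k)d_k\ge1$ for large $k$. Hence $\psi(e_k)-\psi(e_{k+1})\ge ad_{k+1}^2/d_k$, and so

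$$2d_{k+1}\le d_k+\big(\psi(e_k)-\psi(e_{k+1})\big)/a.$$

Summation gives $\sum_kd_k<\infty$. Since $\|\Delta\lambda^k\|=O(d_k)$, Theorem 2 follows.

If $\Psi$ is strongly convex, it has bounded level sets and satisfies $\Psi-\min\Psi\le c'\operatorname{dist}(0,\partial\Psi)^2$. Then (2) and (3) give $\mathcal R^\infty=\min\Psi$ and

$$e_k\le c''d_k^2\le(c''/a)(e_{k-1}-e_k).$$

So $e_k$ and $d_k$ decay geometrically, which proves Theorem 3. ∎

### A.6. Proof of Theorem 4

If the pattern passes, list the rows deleted in Step 2 in their order of deletion, followed by those deleted in Step 1 in reverse order. This numbering satisfies A(2), so (b) implies (c). Theorem 1 shows that (c) implies (a). It remains to construct a counterexample when the test stops with rows remaining.

#### Preliminaries

Let $Z$ be the core. It has two properties.

First, every column with a cov mark in $Z$ is occupied by at least two rows of $Z$. Hence there are numbers $c_{j,i}$, for $j\in Z$ and $i\in S$, which vanish at zero positions, are nonzero at cov positions, and satisfy

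$$\sum_{j\in Z}c_{j,i}=0\qquad(i\in S). \tag{9}$$

Second, if $Z$ occupies a column, all inj marks of that column lie in $Z$. Indeed, the pattern is unmixed, so a row deleted in Step 1 can have an inj mark only in the column that caused its deletion.

We build matrices from scalar equations, each assigned to a row of $Z$, and scalar variables, each assigned to a column occupied by $Z$. To *anchor* such a system means the following. For each inj position $(j,i)$ and each variable $v$ of column $i$ that does not occur in row $j$, we add the equation $v=0$ to row $j$.

All cov blocks that we construct are surjective, so direct sums preserve the marks. At the end we add the direct summand with a scalar $1$ at each occupied position, which makes all block sizes positive.

We take $b=0$, and $f_i=0$, $Q_i=0$ for $i\in S$. For $i\in N$ we take $Q_i=I$, and each coordinate has the indicator function of $\{0\}$ as its cost, unless stated otherwise.

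#### The core occupies a nonsmooth column

Here the range condition can fail, an obstruction also discussed by Wang et al. (2019). Give each row $j\in Z$ the equation $\sum_ic_{j,i}v_i=0$. In a row $p$ that occupies a nonsmooth column, add a variable $z$ of that column to the left side. Discard unused variables and anchor. The marks then hold.

Let $z$ have cost $-|z|$ on $[-1,1]$ and $+\infty$ elsewhere. Its subproblem minimizes $-|z|+\frac12(\beta_p+1)z^2+\ell z$ on $[-1,1]$, for some $\ell\in\mathbb R$. Every minimizer has $|z|\ge1/(\beta_p+1)$. By (9), the residuals of the original equations sum to $z$. Hence $\|Ax^k-b\|\not\to0$ for every $\beta$.

#### The core occupies no nonsmooth column

Let $Z'\ne\emptyset$ be the set of rows left by Step 2. Let $U$ be the set of open columns occupied by $Z$. Every row of $Z'$ occupies at least three columns of $U$, and every inj mark in a column of $U$ lies in $Z'$.

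Given $\beta$, choose $p\in Z'$ with the largest penalty. A common factor does not affect the roots in Lemma 1, so we normalize $\beta_p=1$. Call the rows in $\mathcal H=\{j\in Z:\beta_j>1\}$ *heavy*, and those in $Z\setminus(\mathcal H\cup\{p\})$ *light*. All rows of $Z'\setminus\{p\}$ are light. Let $\mathcal C$ be the set of cov columns of row $p$ that no heavy row occupies.

We construct a system that depends on a small parameter $\kappa>0$. It consists of *central* equations in row $p$ and a *tail* for each central variable. That variable is the *root* of its tail, and all other variables of the tail are new.

**Step 1: the tails.** We use three kinds of tail.

- *Pin.* Let $v$ be a variable of column $i$, and let $h\in\mathcal H\cup\{p\}$ occupy that column. Add to row $h$ the equation $v+\sum_lv_l'=0$, with one new variable $v_l'$ for each cov position $(h,l)$ with $l\ne i$. All variables in this equation are called *pinned*.
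- *Load*, for a root in a column $a\in\mathcal C$. Take one variable $v_i$ in each column occupied by $Z$, with $v_a$ the root. Give each light row $j$ the equation $\sum_ic_{j,i}v_i=0$. Pin every $v_i$, $i\ne a$, whose column is occupied by a row of $\mathcal H\cup\{p\}$.
- *Link*, for a root in a column of $U\setminus\{a\}$, where $a\in\mathcal C$ is given. Take one variable $v_i$ for each $i\in U\setminus\{a\}$, one of them being the root. For each inj position $(j,i)$ in these columns, add $v_i-v_{i'}=0$ to row $j$, where $i'$ is another column of $U\setminus\{a\}$ occupied by $j$. Such a row lies in $Z'$, and it differs from $p$ because the pattern is unmixed. It is therefore light.

Unused variables are discarded. The completed system will be anchored, and each anchor is counted in the tail of its variable. Links receive no anchors.

For a load at $a$, including its anchors, set the root to $1$ and the pinned variables to $0$. Let $\mathcal A_a$ be the affine set of residual vectors that its light equations can then take. By (9), the residuals of the equations $\sum_ic_{j,i}v_i=0$ sum to $-c_{p,a}\ne0$. Thus

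$$\tau_a(\beta)=\min_{r\in\mathcal A_a}\sum_e\beta_{j(e)}r_e^2>0,$$

where $j(e)$ is the row of equation $e$. Since light penalties are at most $1$, these numbers are bounded above.

**Step 2: the central equations.**

*Case 1: $\mathcal C=\emptyset$.* Use three central equations. Put one *main* variable in each of three columns of $U$ occupied by $p$. In sweep order, give them the coefficient vectors $(1,1,1)$, $(1,1,2)$, $(1,2,2)$ of Chen et al. (2016). Their tails consist only of anchors, and these are light.

*Case 2: $\mathcal C\ne\emptyset$.* Choose $a\in\mathcal C$ minimizing $\tau_a(\beta)$, and use two central equations. Put one main variable in each of two columns of $U\setminus\{a\}$ occupied by $p$, with coefficient vectors $(1,0)$ and $(1,1)$. Give each a link. Put two variables in column $a$, with an invertible coefficient matrix $\Theta$ to be fixed below, and give each a load.

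In both cases, add *filler* variables so that the central coefficient vectors in each cov column of row $p$ form a basis. A filler receives a load if its column is in $\mathcal C$. Otherwise it receives a pin in a heavy row.

Now anchor the system and scale it. Multiply the pins by $\kappa^{-1/2}$. In Case 2, multiply the light equations of the two loads at $a$ by $\kappa$. Multiply all other light equations by $\kappa^{1/2}$.

The marks hold for the following reasons.

- Central variables occur in no other equation of row $p$. Their coefficient vectors are independent in each column, and they form a basis in each cov column.
- Every noncentral equation contains at most one variable of each column. After anchoring, each inj block is therefore injective, and so is each block column.
- At a cov position $(j,i)$, every noncentral equation of row $j$ contains a variable of column $i$ that occurs nowhere else in that row. For links and anchors, this uses that the pattern is unmixed. So each cov block is surjective.

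Apart from $\kappa$, the system depends on $\beta$ only through its *type*, which is $(p,\mathcal H)$ in Case 1 and $(p,\mathcal H,a)$ in Case 2.

**Claim.** *For each type there is $\kappa>0$ such that, for all $\beta$ of that type, the weighted system has a root of $\det(M-\mu B^TB)$ outside $\overline\Pi$.*

Suppose not. Take a sequence $\kappa\to0$ and penalties of the given type for which all roots lie in $\overline\Pi$. Substitute

$$\mu=\omega\ \text{ in Case 1},\qquad \mu=\frac{\omega}{\kappa^2\tau_a(\beta)}\ \text{ in Case 2}.$$

For Steps 3 and 4, fix a real $\omega<0$.

**Step 3: eliminating the tails.** Let $t_{e,i}(x)$ be the contribution of column $i$ to the unscaled equation $e$, and put $r_e=\sum_it_{e,i}$. Let $w_e$ be the penalty of $e$ times the square of its scale. The bilinear form of $M-\mu B^TB$ is

$$P(\tilde x,x)=\sum_ew_e\Big(\sum_{l\le i}t_{e,i}(\tilde x)t_{e,l}(x)+|\mu|\,r_e(\tilde x)r_e(x)\Big), \tag{10}$$

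and

$$P(x,x)=\sum_ew_e\Big(\tfrac12\sum_it_{e,i}(x)^2+(\tfrac12+|\mu|)\,r_e(x)^2\Big). \tag{11}$$

Restrict these sums to one tail. Eliminating its nonroot variables adds a number $\gamma\ge0$ to the diagonal entry of the root. Let $x$ have root value $1$ and satisfy $P(\tilde x,x)=0$ for all $\tilde x$ with root value $0$. Then

$$\gamma=P(x,x)=P(x^\circ,x)$$

for every $x^\circ$ with root value $1$.

By (11), each pinned coordinate of $x$ has absolute value at most $\sqrt{2\kappa\gamma}$. In particular, a pin tail has $\gamma\ge1/(2\kappa)$. A tail of light anchors in Case 1 has $\gamma=O(\kappa)$.

Now consider a link or a load. If $x^\circ$ is bounded and vanishes on the pinned variables, only light equations contribute to $P(x^\circ,x)$. These have $w_e\le\kappa$. By the Cauchy–Schwarz inequality and (11),

$$\gamma=|\mu|\sum_{e\text{ light}}w_er_e(x^\circ)r_e(x)+O(\sqrt{\kappa\gamma}). \tag{12}$$

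For a link, take all coordinates of $x^\circ$ equal to $1$. Its residuals vanish, so $\gamma=O(\kappa)$.

For a load, we use a theorem of Stewart (1989): on a fixed affine subspace, the minimizers of $\sum_ew_er_e^2$, over all positive weight vectors $w$, form a bounded set. Let $r^\circ$ be the minimizer on the affine set $\mathcal A$ of the load, and let $\tau$ be the minimum. We can choose a bounded $x^\circ$ with residual $r^\circ$, root value $1$ and pinned variables $0$.

The vector $\eta_e=w_er_e^\circ/\tau$ satisfies $\langle\eta,r\rangle=1$ for all $r\in\mathcal A$. By the Cauchy–Schwarz inequality, it minimizes $\sum_e\eta_e^2/w_e$ among vectors with this property. Hence $\eta$ is bounded as well. Setting the pinned coordinates of $x$ to zero moves its light residual into $\mathcal A$, so $\langle\eta,r(x)\rangle=1+O(\sqrt{\kappa\gamma})$. Equation (12) becomes

$$\gamma=|\mu|\tau\big(1+O(\sqrt{\kappa\gamma})\big)+O(\sqrt{\kappa\gamma}). \tag{13}$$

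For the two loads at $a$ we have $|\mu|\tau=|\omega|$. Then (13) shows that $\gamma$ is bounded, and hence that $\gamma\to|\omega|$. For any other load, the choice of $a$ gives $|\mu|\tau\ge|\omega|/\kappa$, and (13) forces $\gamma\to\infty$.

In summary, $\gamma\to0$ for main variables, $\gamma\to\infty$ for fillers, and $\gamma\to-\omega$ for the two central variables of column $a$.

**Step 4: reduction to the main variables.** In Case 1, eliminate the fillers. The Schur complement converges to the matrix $M-\omega B^TB$ of the three main columns. Its determinant is

$$\chi(\omega)=(1-\omega)(\omega^2-23\omega+162).$$

The root $\omega_0=(23+\mathrm i\sqrt{119})/2$ lies outside $\overline\Pi$.

In Case 2, let $\mathcal N$ be the space of central vectors whose fillers and central residual vanish. It is parametrized by the main variables $v\in\mathbb R^2$. The variables of column $a$ are then $-\Theta^{-1}Cv$, where $C=\begin{bmatrix}1&1\\0&1\end{bmatrix}$.

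On $\mathcal N$, the contributions $t_1,t_2,t_3\in\mathbb R^2$ of the three columns, in sweep order, sum to zero. The central part of (10) is therefore

$$\langle\tilde t_1,t_1\rangle+\langle\tilde t_2,t_1+t_2\rangle=:\tilde v^TF_0v.$$

The matrix $F_0$ does not depend on $\Theta$, and its symmetric part $\Sigma$ is positive definite. Its skew part is half of the form $\langle\tilde t_2,t_1\rangle-\langle\tilde t_1,t_2\rangle$. Because $t_1+t_2+t_3=0$, any other pair of the three columns gives the same form up to sign. For the two main columns it equals $\pm(\tilde v_2v_1-\tilde v_1v_2)$. Thus $F_0$ is not symmetric.

Choose $\Theta=C\Sigma^{-1/2}$. By Step 3, the reduced form on $\mathcal N$ converges to $F_0-\omega\Sigma$. The central vectors with zero main variables form a complement of $\mathcal N$. On this complement the coercivity constant tends to infinity, because $|\mu|\to\infty$, the filler entries tend to infinity, and $\Theta$ is invertible. The cross terms with $\mathcal N$ stay bounded.

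The Schur complement on $\mathcal N$ therefore converges to $F_0-\omega\Sigma$. Its determinant $\chi(\omega)$ has a root $\omega_0=1+\mathrm i\theta$ with real $\theta\ne0$.

**Step 5: an unstable root.** In both cases, in a fixed basis,

$$\det(M-\mu B^TB)=q_\kappa(\omega)\chi_\kappa(\omega)\qquad(\omega<0).$$

Here $q_\kappa$ is the determinant of the eliminated block, a nonzero polynomial of bounded degree, and $\chi_\kappa(\omega)\to\chi(\omega)$.

Divide by the norm of the coefficient vector of $q_\kappa$. Along a subsequence, the normalized $q_\kappa$ converge to a polynomial $q\neq0$. The normalized left sides are polynomials of bounded degree, and they converge to $q\chi$ on the negative axis. Hence they converge coefficientwise. By Hurwitz's theorem they have roots $\omega_\kappa\to\omega_0$.

In Case 1, these roots eventually lie outside $\overline\Pi$. In Case 2, the corresponding roots are $\mu=\Lambda\omega_\kappa$ with $\Lambda\to\infty$. Then $(\operatorname{Im}\mu)^2\sim\theta^2\Lambda^2$ and $\operatorname{Re}\mu\sim\Lambda$, so these also leave $\overline\Pi$. This contradiction proves the claim.

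**Step 6: one problem for all penalties.** There are finitely many types. Take the direct sum of their systems, each with the $\kappa$ from the claim. For every $\beta$, some summand has a root outside $\overline\Pi$. By Lemma 1, the matrix $J$ of the direct sum has spectral radius greater than $1$.

For our data, the derivation of (6) holds with $\zeta=0$, $s^k=u^k$ and no error term, and it does not use A(2). Thus $(r^k,u^k)=J^k(r^0,u^0)$. The map from $(y^0,\lambda^0)$ to $(r^0,u^0)$ is onto $V\times V$. For all initial points outside a proper subspace, $(r^k,u^k)$ therefore grows exponentially.

If $r^k$ were bounded, the identity $u^{k+1}=u^k+r^{k+1}$ would allow only linear growth. Hence $\|Ax^k-b\|$ is unbounded. ∎
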